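\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Cor}[Theorem]{Corollary}

\newcommand{\BG}{\mathrm{BG}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tO}{\widetilde{O}}
\algnewcommand\Input{\item[\textbf{Input:}]}
\algnewcommand\Output{\item[\textbf{Output:}]}

\title{On the Limits of Recursion for the Shapley Value\\ in Bankruptcy Games\\
\large --- A Square-Root Speedup and Monotone Lower Bounds ---}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the recursive algorithms studied by Yamazaki and Matsui for the Shapley value of a bankruptcy game can be improved. With $n$ players, O'Neill's recursion takes $O(n^2L)$ operations, where $L$ is the number of coalitions whose claims add up to less than the estate. We reduce this to $\Psi$ operations, up to logarithmic factors, for an explicit $\Psi\le n+\sqrt{nL}$ that runs through $n, L^{2/3}, n^2, L^{3/5}, n^3,\dots$ as $L$ grows. We construct games showing that, for $L\ge n$, this is the worst-case optimum for subtraction-free recursions, modelled as monotone arithmetic circuits. The bounds match up to powers of $\log L$ when $L$ is polynomial or exponential in $n$, and up to $\Psi^{o(1)}$ in between. The construction also gives a threshold function whose decomposable negation normal forms have size $\Omega(2^{n/2}/n^4)$, which is optimal up to the factor $n^4$. For unrestricted algorithms we prove an equivalence: the exponent of $L$ can be brought below $1/2$ if and only if, for some $k$, the solutions of $k$-SUM can be counted with an exponent below $k/2$.
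\end{abstract}

\section{Introduction}

In a bankruptcy problem, $n$ claimants share an estate that is smaller than the sum of their claims. O'Neill~\cite{oneill} and Aumann and Maschler~\cite{aumann} analysed this situation as a cooperative game. The Shapley value of that game gives each claimant her expected payment when the claimants are served in random order until the money runs out.

Exact computation of this value is \#P-hard~\cite{aziz}. Yamazaki and Matsui~\cite{ym} analysed two recursive algorithms for it, one due to O'Neill and one of their own. The cost of these algorithms does not depend on the magnitude of the claims. O'Neill's recursion takes $O(n^2L)$ operations, where $L$ counts the coalitions that claim less than the estate. The other recursion has the same bound with the deficit in place of the estate.

We study how much of this cost is necessary. For $n\ge2$ and $L\ge1$, let $j$ be the least positive integer with $L\le n^{2j+1}$, and put
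\begin{equation}\label{eq:psi}
\Psi(n,L)=\max\bigl\{n^{j},\;L^{(j+1)/(2j+1)}\bigr\}.
\end{equation}
This function is continuous and non-decreasing in $L$. For $L\ge n$ it satisfies $\sqrt L\le\Psi\le\sqrt{nL}$. Its first pieces are as follows.
\begin{center}
\begin{tabular}{ccccccc}
\toprule
$\log_n L$ & $[0,\frac32]$ & $[\frac32,3]$ & $[3,\frac{10}3]$ & $[\frac{10}3,5]$ & $[5,\frac{21}4]$ & $[\frac{21}4,7]$\\
\midrule
$\Psi(n,L)$ & $n$ & $L^{2/3}$ & $n^2$ & $L^{3/5}$ & $n^3$ & $L^{4/7}$\\
\bottomrule
\end{tabular}
\end{center}
Our results are the following, where $\tO$ hides a fixed power of $\log(nL)$.
\begin{enumerate}
\item We prove unconditional lower bounds for monotone circuits. This model contains O'Neill's recursion and the dynamic program of~\cite{ym}. The worst-case size is $\Omega_c(\Psi)$ when $n\le L\le n^c$, and $\Omega(\sqrt L/\log^4L)$ whenever $n\le L\le 2^n$. We also obtain the optimal exponent for decomposable negation normal forms (DNNFs) of threshold functions (Section~\ref{sec:hard}).
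\item We give a deterministic algorithm that finds the Shapley value of all players with $\tO(\Psi)$ arithmetic operations and comparisons. It produces monotone circuits of the same size, so the worst-case monotone size is $\Psi^{1+o(1)}$ throughout $n\le L\le2^n$ (Section~\ref{sec:rec}).
\item For unrestricted deterministic algorithms, with factors polynomial in the input length ignored, we show that the best exponent of $L$ is $\inf_k\sigma_k/k$. Here $\sigma_k$ is the exponent of counting $k$-SUM solutions (Section~\ref{sec:ksum}).
\end{enumerate}

\section{Preliminaries}\label{sec:pre}

We write $[k]=\{1,\dots,k\}$, $z_+=\max\{z,0\}$ and $x^T=\prod_{i\in T}x_i$. Logarithms have base two unless a base is shown.

\subsection*{Bankruptcy Game}

\begin{Definition}[Bankruptcy game]
Let $N=[n]$ with $n\ge2$, and let $\bw=(w_1,\dots,w_n)$ be a vector of positive rational claims. The \emph{weight} of $T\subseteq N$ is $w(T)=\sum_{i\in T}w_i$, and $W=w(N)$. For a rational estate $E$ with $0<E<W$, the game $\BG[E;\bw]$ has characteristic function $v(S)=(E-w(N\setminus S))_+$. A set $T$ is \emph{payable} if $w(T)<E$, and $L$ is the number of payable sets.
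\end{Definition}

Subsets of payable sets are payable, so a payable set has at most $\log L$ members. The parameter $\mathcal L$ of~\cite{ym} counts the payable sets with at most $n-2$ members. Hence $\mathcal L\le L\le\mathcal L+n$.

\subsection*{Shapley Value}

Put $p_t=t!\,(n-t-1)!/n!$. In a uniformly random order, the players after $i$ form a given set $T\subseteq N\setminus\{i\}$ with probability $p_{|T|}$. The Shapley value~\cite{shapley} is therefore
\begin{equation}\label{eq:phi}
\phi_i=\sum_{T\subseteq N\setminus\{i\}}p_{|T|}\Bigl((E-w(T))_+-(E-w(T)-w_i)_+\Bigr).
\end{equation}

\begin{Definition}[Shapley polynomial]
The \emph{Shapley polynomial} of player $i$ is
\[
\Phi_i(x)=\sum_{T\subseteq N\setminus\{i\}}p_{|T|}\min\{w_i,(E-w(T))_+\}\,x^T .
\]
In particular, $\Phi_i(1,\dots,1)=\phi_i$.
\end{Definition}

The dual of $v$ is $S\mapsto w(S)-(w(S)-E)_+$, and a game and its dual have the same Shapley value. So the Shapley values of $\BG[E;\bw]$ and $\BG[W-E;\bw]$ add up to $\bw$. In the same way, the dual recursion of~\cite{ym} becomes O'Neill's recursion for the estate $W-E$ when every vector it computes is subtracted from the claims. Its parameter $\mathcal W$ differs by at most $n$ from the number of payable sets for that estate.

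\subsection*{Monotone Circuits}

\begin{Definition}[Monotone circuit]
A \emph{monotone circuit} is an acyclic network whose inputs are variables and positive real constants, and whose gates each add or multiply two earlier nodes. Its \emph{size} is its number of nodes. Let $\kappa(n,\Lambda)$ be the least $s$ such that, in every $n$-player bankruptcy game with $L\le\Lambda$, every $\Phi_i$ has a monotone circuit of size at most $s$.
\end{Definition}

The circuit may depend on the game in any way. Sorting, comparing sums of claims, choosing subproblems and calculating coefficients are all free. This is a standard model of subtraction-free dynamic programming~\cite{js}.

To see that it covers O'Neill's recursion, mark the deletion of player $k$ by the factor $x_k$:
\[
\Phi_i^{[S]}=\frac1{|S|}\Bigl(\min\{w_i,v(S)\}+\sum_{k\in S\setminus\{i\}}x_k\,\Phi_i^{[S\setminus\{k\}]}\Bigr),
\qquad \Phi_i^{[S]}=0\ \text{ if } v(S)=0 .
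\]
A set of $t$ players is deleted in $t!$ orders, each with the factor $(n-t-1)!/n!$, so $\Phi_i^{[N]}=\Phi_i$. The dynamic program of~\cite{ym} likewise becomes a monotone circuit for $\Phi_i$ when the insertion of player $k$ is marked by $x_k$.

\medskip
Most earlier work on exact computation concerns weighted voting games; see the survey~\cite{mm}. Klinz and Woeginger~\cite{kw} adapted the meet-in-the-middle method of Horowitz and Sahni~\cite{hs} to compute power indices in time $O(n^22^{n/2})$. Our algorithm belongs to this line, with $L$ in place of $2^n$. Kakimura and Terai~\cite{kt} compute the Shapley--Shubik index for an integer quota $q$ with $O(nq\log q)$ operations. Their bound is incomparable with ours, and their method uses subtraction. Meet-in-the-middle has recently been beaten for deciding Subset Sum~\cite{openai,liye} and for $k$-SUM with odd $k$~\cite{cimy}. Monotone lower bounds do not apply to such unrestricted algorithms, which is why we treat them separately in Section~\ref{sec:ksum}.

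As for lower bounds, Hosaka et al.~\cite{hosaka} found threshold functions whose ordered binary decision diagrams have size $2^{\Omega(\sqrt n)}$ in every variable order. De Colnet~\cite{decolnet} extended this to DNNFs. A recent preprint~\cite{xc} constructs knapsack polytopes of extension complexity $2^{\Omega(n)}$. Since DNNFs yield extended formulations, that gives a DNNF bound $2^{cn}$ for some $c>0$. Corollary~\ref{cor:dnnf} reaches the optimal constant $1/2$ in the exponent.

\section{Hardness Result}\label{sec:hard}

In this section we construct games whose Shapley polynomials need large monotone circuits. The \emph{support} of a multilinear polynomial is the family of sets $T$ such that $x^T$ has a non-zero coefficient. We show that one gate can serve only a few of the heaviest sets in the support. This approach goes back to Schnorr~\cite{schnorr}, Jerrum and Snir~\cite{js}, and the thin-set method of Gashkov and Sergeev~\cite{gs}. Attention is also restricted to the sets on the threshold in~\cite{decolnet}.

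\begin{Definition}[Thin family]
Let $M\ge1$. A family $\cH$ of sets of players is \emph{$M$-thin} if every $S\in\cH$ can be assigned a set $D(S)$ of at least two players, its \emph{marks}, with the following property. For every set $Y$ and number $u$, the members $S\in\cH$ with
\[
|D(S)\cap Y|\le\tfrac12|D(S)|\qquad\text{and}\qquad w(S\cap Y)=u
\]
have at most $M$ distinct intersections $S\cap Y$.
\end{Definition}

Thinness is preserved, with the same marks, if we add players who belong to no member. It is also preserved if we replace every member by its complement.

\begin{Lemma}\label{lem:gate}
Let $\cH$ be an $M$-thin family of sets of weight $t$. Let $f$ be a multilinear polynomial whose support contains $\cH$, and suppose that $t$ is the largest or the smallest weight in the support. Then every monotone circuit for $f$ has size at least $|\cH|/(2M^3)$.
\end{Lemma}

\begin{proof}
We assume that $t$ is the largest weight, since the other case is symmetric. Let $f_g$ be the polynomial at node $g$, and let $X_g$ be the set of players whose variables occur in $f_g$.

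Fix $S\in\cH$. Say that $S$ \emph{uses} $g$ if there is a partition $S=P\sqcup Q$ such that $x^P$ is a monomial of $f_g$ and every monomial of $x^Qf_g$ is a monomial of $f$. Suppose this holds. Since $f$ is multilinear, so is $f_g$, and $Q\cap X_g=\emptyset$. Since $S$ has the largest weight in the support of $f$, the set $P$ has the largest weight $\mu_g$ in the support of $f_g$. Thus
\begin{equation}\label{eq:use}
P=S\cap X_g,\qquad w(S\cap X_g)=\mu_g,\qquad w(S\setminus X_g)=t-\mu_g .
\end{equation}

The set $S$ uses the output node $o$. No cancellation occurs in the circuit, so use passes downwards as follows.
\begin{itemize}
\item If $S$ uses a sum gate, then $x^P$ is a monomial of some child $g'$, and $S$ uses $g'$ with the same partition. We select that child.
\item If $S$ uses a product gate, then $P=P_1\sqcup P_2$, where $x^{P_1}$ and $x^{P_2}$ are monomials of the two children. So $S$ uses these children with the partitions $P_1\sqcup(Q\cup P_2)$ and $P_2\sqcup(Q\cup P_1)$. We select both.
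\end{itemize}
In each case $S\cap X_g$ is the union of the sets $S\cap X_{g'}$ over the selected children $g'$.

Call $g$ \emph{heavy} for $S$ if $X_g$ contains more than half of $D(S)$. Since $S=S\cap X_o$, thinness allows at most $M$ members for which $o$ is not heavy. For any other member, start at $o$ and move to a heavy selected child for as long as there is one. An input is never heavy, because $|D(S)|\ge2$. So the walk stops at a gate $g$.

The complement of $X_g$, and the set $X_{g'}$ of each selected child, contain at most half of $D(S)$. The intersections of $S$ with these sets determine $S$. By~\eqref{eq:use}, their weights depend only on $g$ and the selected children. Hence at most $M^3$ members stop at a given product gate, and at most $2M^2$ at a given sum gate. A circuit of size $s$ has at most $s-1$ gates, so $|\cH|\le M+2M^3(s-1)\le2M^3s$.
\end{proof}

The next lemma turns a thin family into a bankruptcy game. We write $a(T)=\sum_{i\in T}a_i$.

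\begin{Lemma}\label{lem:embed}
Let $a_1,\dots,a_m$ be positive integer weights, and let $\cH$ be a non-empty $M$-thin family of subsets of $[m]$ of weight $t$. For $n>m$, define an $n$-player game by
\[
E=t+1,\qquad \bw=(a_1,\dots,a_m,\;t+1,\dots,t+1,\;2).
\]
Then $L\le2\,\#\{T\subseteq[m]:a(T)\le t\}$, and every monotone circuit for $\Phi_n$ has size at least $|\cH|/(2M^3)$. The same size is needed for $\Phi_n$ in $\BG[W-E;\bw]$.
\end{Lemma}

\begin{proof}
We have $W\ge t+2>E$. Players $m+1,\dots,n-1$ belong to no payable set, which gives the bound on $L$. Put $N'=[n-1]$. The support of $\Phi_n$ is $\{T\subseteq N':w(T)\le t\}$, so Lemma~\ref{lem:gate} applies. For the estate $W-E=w(N')-t+1$, the support is $\{T\subseteq N':w(T)\le w(N')-t\}$. There we apply Lemma~\ref{lem:gate} to the complements in $N'$ of the members of $\cH$.
\end{proof}

We now give two thin families. The first has few payable sets. It uses the classical power-sum construction of integers with distinct $j$-fold sums (compare~\cite{bc}).

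\begin{Lemma}\label{lem:power}
Let $j\ge1$ and $k=2j+1$, and let $m\ge k$ be a prime. There are positive integers $a_1,\dots,a_m,t$ and a $1$-thin family of $\Omega_j(m^{j+1})$ sets of weight $t$, such that every set of weight at most $t$ has at most $k$ members.
\end{Lemma}

\begin{proof}
Put
\[
b_i=\sum_{e=1}^{j}(i^e\bmod m)\,(jm)^{e-1}<(jm)^j,\qquad A=k(jm)^j,\qquad a_i=A+b_i .
\]
If $|T|\le k$ then $b(T)<A$, so $a(T)$ determines $|T|$ and $b(T)$. If $|T|\le j$, adding the $b_i$ in base $jm$ causes no carries. Then $a(T)$ also determines $\sum_{i\in T}i^e$ modulo $m$ for $e=1,\dots,j$. Since $m>j$ is prime, Newton's identities recover $\prod_{i\in T}(z-i)$ over $\mathbb F_m$, and hence $T$. So the sets with at most $j$ members have distinct weights.

The $k$-element sets have integer weights in $[kA,(k+1)A)$. At least $\binom mk/A=\Omega_j(m^{j+1})$ of them share one weight $t$, and these form $\cH$. Take $D(S)=S$. A set $Y$ that contains at most half of these marks has $|S\cap Y|\le j$, so $\cH$ is $1$-thin. Finally, any $k+1$ players weigh at least $(k+1)A>t$.
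\end{proof}

For the second family we need $2h$ weights of size $O(2^h)$ such that \emph{every} set of $h$ players has nearly distinct subset sums. Random weights have this property. The proof rests on the following lemma, which is in the spirit of Odlyzko's theorem on the span of random sign vectors~\cite{odlyzko}.

\begin{Lemma}\label{lem:span}
There is an absolute constant $C\ge1$ with the following property. Call an $r\times h$ zero-one matrix \emph{rich} if it has rank $r$ and its real row space contains more than $Cr$ non-zero zero-one vectors. If $1\le r\le h/20$, then at most $2^{rh-4h}$ matrices are rich.
\end{Lemma}

\begin{proof}
Call a tuple $(\lambda^1,\dots,\lambda^{20})$ of vectors in $\mathbb R^r$ \emph{restrictive} if a uniformly random $z\in\{0,1\}^r$ satisfies
\[
\Pr\bigl[\lambda^b\cdot z\in\{0,1\}\text{ for all }b\bigr]\le2^{-7}.
\]
Put $\ell=2^{16}$ and $C=2^\ell\sum_{d=1}^{\ell}20^{d-1}d!$. Let $Z$ be rich, and let $\Gamma=\{\lambda\ne0:\lambda Z\in\{0,1\}^h\}$, so that $|\Gamma|>Cr$. We first find a restrictive tuple of vectors of $\Gamma$, with repetitions allowed.

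\smallskip\noindent
\underline{Case 1}: Some $\lambda\in\Gamma$ has $d>\ell$ non-zero coordinates. By the Erd\H os--Littlewood--Offord inequality~\cite{erdos}, $\lambda\cdot z$ takes any given value with probability at most $\binom{d}{\lfloor d/2\rfloor}2^{-d}\le d^{-1/2}\le2^{-8}$. So $(\lambda,\dots,\lambda)$ is restrictive.

\smallskip\noindent
\underline{Case 2}: Every $\lambda\in\Gamma$ has at most $\ell$ non-zero coordinates. A subspace of dimension $d$ contains at most $2^d$ zero-one vectors, and $\lambda\mapsto\lambda Z$ is injective. Hence at most $2^\ell$ vectors of $\Gamma$ have the same support. For some $d\le\ell$, there are therefore more than $20^{d-1}d!\,r$ distinct supports of size $d$.

Any family of more than $20^{d-1}d!\,r$ subsets of $[r]$ of size $d$ contains a sunflower with $20$ petals, \emph{each of size at least two}. This follows by the induction of Erd\H os and Rado~\cite{er}. For $d=1$ there is no such family. For $d\ge2$, we are done if $20$ members are pairwise disjoint. Otherwise some set of fewer than $20d$ points meets every member. One of these points lies in more than $20^{d-2}(d-1)!\,r$ members. Delete it from those members and apply the induction hypothesis.

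Take $\lambda^1,\dots,\lambda^{20}\in\Gamma$ whose supports form such a sunflower. Choose two coordinates in each petal, and fix all other coordinates of $z$. The numbers $\lambda^b\cdot z$ are now independent. Each has four equally likely outcomes, among which at least three values are distinct. So each lies in $\{0,1\}$ with probability at most $3/4$. As $(3/4)^{20}<2^{-7}$, the tuple is restrictive.

\smallskip
Now let $Z$ be uniformly random. If $Z$ is rich, some set $J$ of $r$ columns forms an invertible matrix $Z_J$. There are at most $2^h$ choices of $J$. Given $J$ and an invertible $Z_J$, exactly $2^r$ vectors $\lambda$ satisfy $\lambda Z_J\in\{0,1\}^r$. They form $2^{20r}\le2^h$ tuples. A restrictive tuple gives zero-one values on all the other columns with probability at most $2^{-7(h-r)}$. So $Z$ is rich with probability at most $2^{2h-7(h-r)}\le2^{-4h}$.
\end{proof}

\begin{Lemma}\label{lem:random}
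For every positive multiple $h$ of $20$, there are positive integer weights $a_1,\dots,a_{2h}$ and a $Ch$-thin family of $\Omega(2^h/h)$ sets of equal weight.
\end{Lemma}

\begin{proof}
Choose the $a_i$ independently and uniformly from $[R]$, where $R=2^{h+80}$. Call the choice \emph{bad} if some set $X$ of $h$ players has more than $Ch$ subsets of the same weight.

Suppose the choice is bad. These subsets are non-empty. Take a maximal linearly independent set of their indicator vectors in $\{0,1\}^X$ as the rows of a matrix. If it has at most $h/20$ rows, the matrix is rich. Otherwise keep only $h/20+1$ of its rows. In both cases all rows have the same weight.

For a fixed $X$ and a fixed matrix with $r$ independent rows, equal row weights impose $r-1$ independent linear equations on $a$. These determine $r-1$ of the weights from the others, so they hold with probability at most $R^{-(r-1)}$. There are at most $2^{2h}$ sets $X$. By Lemma~\ref{lem:span}, the probability of a bad choice is at most
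\[
2^{2h}\,2^{h(h/20+1)}R^{-h/20}+\sum_{r=1}^{h/20}2^{2h}\,2^{rh-4h}R^{-(r-1)}
=2^{-h}+2^{-h}\sum_{r=1}^{h/20}2^{-80(r-1)}<1 .
\]

Fix a choice that is not bad, and let $\cH$ consist of the subsets of $[2h]$ with a most frequent weight. Then $|\cH|\ge2^{2h}/(2hR+1)=\Omega(2^h/h)$. Take $D(S)=[2h]$ for every $S$. A set $Y\subseteq[2h]$ with at most half of the marks lies in a set $X$ of size $h$, so $\cH$ is $Ch$-thin.
\end{proof}

\begin{Theorem}\label{thm:lower}
Let $2\le n\le\Lambda\le2^n$.

\noindent{\rm(1)} For every constant $c$, if $\Lambda\le n^c$ then $\kappa(n,\Lambda)=\Omega_c(\Psi(n,\Lambda))$.

\noindent{\rm(2)} In all cases, $\kappa(n,\Lambda)=\Omega(\sqrt\Lambda/\log^4\Lambda)$.
\end{Theorem}

\begin{proof}
Since $\kappa\ge1$, we may assume that $n$ is large.

(1) Let $j$ be as in~\eqref{eq:psi}, so that $n^{2j-1}\le\Lambda\le n^{2j+1}$ and $2j-1\le c$. For $1\le e\le j$, put $z=\min\{n,\Lambda^{1/(2e+1)}\}$ and choose a prime $m$ with $z/4\le m\le z/2$. Apply Lemma~\ref{lem:power} with $e$ in place of $j$, and then Lemma~\ref{lem:embed}. We obtain an $n$-player game with
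\[
L\le2(m+1)^{2e+1}\le(2m)^{2e+1}\le\Lambda
\]
that needs size $\Omega_c(z^{e+1})$. The choice $e=j$ gives $\Omega_c(\Lambda^{(j+1)/(2j+1)})$. If $j\ge2$, the choice $e=j-1$ gives $\Omega_c(n^j)$.

For $j=1$ we still need the bound $\Omega(n)$. Use the game of Lemma~\ref{lem:embed} with $m=\lfloor n/2\rfloor-1$ and $a_1=\dots=a_m=t=1$. It has $L\le n$, and $\Phi_n$ depends on $m$ variables.

(2) Let $h$ be the largest multiple of $20$ with $2^{2h+1}\le\Lambda$. Then $2h<n$. Lemmas~\ref{lem:random} and~\ref{lem:embed} give an $n$-player game with $L\le2^{2h+1}\le\Lambda$ that needs size $\Omega(2^h/h^4)$.
\end{proof}

Only supports enter these proofs, so the bounds survive any positive rescaling of the terms of $\Phi_n$. By Lemma~\ref{lem:embed}, passing to the estate $W-E$ does not help either.

The second family has a consequence for Boolean functions. A DNNF is a circuit of binary AND and OR gates over literals in which the two inputs of each AND gate involve disjoint sets of variables.

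\begin{Cor}\label{cor:dnnf}
For every $n$, some threshold function of $n$ variables needs DNNFs of size $\Omega(2^{n/2}/n^4)$.
\end{Cor}

\begin{proof}
We may assume $n\ge40$. Use Lemma~\ref{lem:random} with the largest admissible $h\le n/2$, and give the remaining variables weight $1$. Let $t$ be the weight of the members of $\cH$, and take a DNNF for the function $a(T)\ge t$. Replace OR by $+$, AND by $\times$, and negative literals by $1$.

The resulting polynomial is multilinear. Each monomial is the positive part of a consistent conjunction of literals that implies the function, so it has weight at least $t$. Each $S\in\cH$ satisfies one of these conjunctions. Its positive part is a subset of $S$ of weight at least $t$, and hence equals $S$. Lemma~\ref{lem:gate} now applies.
\end{proof}

This is optimal up to the factor $n^4$. Fixing the first $i$ variables of a threshold function leaves at most $\min\{2^i,2^{n-i}+1\}$ different functions. So it has a decision diagram, and thus a DNNF, of size $O(2^{n/2})$; see also~\cite{hosaka}.

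\section{Recursive Algorithm}\label{sec:rec}

Throughout this section the claims are sorted so that $w_1\le\dots\le w_n$. We branch on the largest claims and stop as soon as the remaining subproblem can be read from a table. For a fixed $\theta>0$, define
\[
G_k(r)=\sum_{P\subseteq[k]}\min\{\theta,(r-w(P))_+\}\,x^P .
\]
These polynomials satisfy
\begin{equation}\label{eq:rec}
G_k(r)=G_{k-1}(r)+x_k\,G_{k-1}(r-w_k).
\end{equation}

\subsection{A Table of Light Coalitions}

Order the sets $P$ lexicographically by the pair $(w(P),\sum_{i\in P}2^i)$, and write $\prec$ for this order. A set moves earlier when a player is deleted or is replaced by a player of smaller index.

Let $B\ge2$ be a power of two. For $0\le k\le n$, let $\cA_k$ consist of the first $\min\{B,2^k\}$ subsets of $[k]$, and put $\cA=\bigcup_k\cA_k$. Let $\tau_k$ be the largest weight in $\cA_k$ if $2^k\ge B$, and let $\tau_k=\infty$ otherwise. We use two immediate facts.
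\begin{itemize}
\item If $r\le\tau_k$, every subset of $[k]$ of weight less than $r$ lies in $\cA_k$.
\item If $r>\tau_k$, then $\cA_k$ has $B$ members, all of weight less than $r$.
\end{itemize}

\begin{Lemma}\label{lem:table}
In $(n+B)\log^{O(1)}(nB)$ operations we can compute $\cA$ and all $\tau_k$, and build a monotone circuit with the following property. Given $k$ and $r\le\tau_k$, a further $\log^{O(1)}(nB)$ operations and nodes extend the circuit to compute $G_k(r)$, or show that $G_k(r)=0$.
\end{Lemma}

\begin{proof}
The family $\cA_k$ is closed under taking subsets, so its members have at most $\log B$ players. Let $d_k$ be the number of members of $\cA_k$ that contain $k$. The other members already belong to $\cA_{k-1}$. For $i<k$, exchanging $i$ and $k$ maps the members containing $k$ injectively to members containing $i$. So every player of $[k]$ lies in at least $d_k$ members, and $kd_k\le B\log B$. Summing over $k$ gives
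\[
|\cA|\le1+(1+\ln n)B\log B .
\]

We keep the current family in a balanced search tree. The new members of $\cA_k$ have the form $P\cup\{k\}$ with $P\in\cA_{k-1}$. If $2^k\le B$, all these sets are inserted. Otherwise write $\cA_{k-1}$ as $P_1\prec\dots\prec P_B$. Then $P_b\cup\{k\}$ enters exactly when $P_b\cup\{k\}\prec P_{B+1-b}$, and in that case $P_{B+1-b}$ leaves. This holds for an initial segment of the indices $b$. So step $k$ takes $O(1+d_k)$ tree operations.

Next we build a range tree~\cite{bentley} on the points $(\max P,w(P))$ for $P\in\cA$, where $\max\emptyset=0$. For each dyadic interval $I$ of $\{0,\dots,n\}$, list the sets with $\max P\in I$ by weight, and call each dyadic segment of this list a \emph{block}. Each set lies in $O(\log^2(nB))$ blocks. For any $k$ and any real interval $J$, the family $\{P\in\cA:P\subseteq[k],\ w(P)\in J\}$ is a disjoint union of $O(\log^2(nB))$ blocks, which binary search finds. For each block $\cB$, with largest weight $u_\cB$, the circuit computes
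\[
U_\cB=\sum_{P\in\cB}x^P,\qquad V_\cB=\sum_{P\in\cB}(u_\cB-w(P))\,x^P .
\]
Here and below, zero terms are omitted.

Let $r\le\tau_k$. Then every term of $G_k(r)$ comes from $\cA$. Hence $G_k(r)$ is the sum of $\theta U_\cB$ over the blocks for $J=(-\infty,r-\theta]$ and of $V_\cB+(r-u_\cB)U_\cB$ over the blocks for $J=(r-\theta,r)$.
\end{proof}

\subsection{Recursion on the Large Claims}

We evaluate $G_n(E)$ recursively. A call $G_k(r)$ with $r\le\tau_k$ is answered by Lemma~\ref{lem:table}. Any other call \emph{branches} according to~\eqref{eq:rec}. The recursion ends because $\tau_0=\infty$.

\begin{Lemma}\label{lem:branch}
Let $K=\lfloor\log L\rfloor$. For every integer $j\ge1$, at most $n^j+2K(L/B)^{1+1/j}$ calls branch.
\end{Lemma}

\begin{proof}
A call is described by $k$ and the set $Q\subseteq\{k+1,\dots,n\}$ of players chosen so far, and it has $r=E-w(Q)$. If it branches, then $P\cup Q$ is payable for all $B$ sets $P\in\cA_k$. For fixed $k$, these unions are distinct over all $P$ and $Q$. So at most $L/B$ calls branch at each level $k$.

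A branching call is determined by the non-empty set $Q\cup\{k\}$. Hence at most $n^j$ branching calls have $|Q|<j$.

Now suppose that a call with $|Q|\ge j$ branches at level $k$. Then $B\le L$, and $j\le K$ because $Q$ is payable. We claim that $k\le2K(L/B)^{1/j}$. This is clear if $k\le K$, so let $k>K$. Since the claims are sorted, every $j$-element set $J\subseteq[k]$ has $w(J)\le w(Q)$. Thus $P\cup J$ is payable for every $P\in\cA_k$. A payable set $T$ equals $P\cup J$ for at most $\binom Kj2^j$ pairs, since the pair is determined by $J\subseteq T$ and $P\cap J$. It follows that
\[
\Bigl(\frac kK\Bigr)^j\le\binom kj\Big/\binom Kj\le\frac{2^jL}{B},
\]
which proves the claim. So these calls occupy at most $2K(L/B)^{1/j}$ levels, with at most $L/B$ calls on each.
\end{proof}

The number $L$ is not known in advance, so Algorithm~\ref{alg} finds $B$ by doubling.

\begin{algorithm}[ht]
\caption{Recursion with a table of light coalitions}\label{alg}
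\begin{algorithmic}
\Input Sorted claims $w_1\le\dots\le w_n$, an estate $E$, and $\theta>0$.
\Output A monotone circuit for $G_n(E)$.
\For{$B=2,4,8,\dots$}
\State Build the table of Lemma~\ref{lem:table}.
\State Expand $G_n(E)$ by~\eqref{eq:rec}, using the table for each call $G_k(r)$ with $r\le\tau_k$.
\State Abandon the expansion as soon as more than $B$ calls have branched.
\If{the expansion was completed}
\State \Return the resulting circuit
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:upper}
Every bankruptcy game with $n$ players and $L$ payable sets has the following properties.

\noindent{\rm(1)} Each $\Phi_i$ has a monotone circuit of size $\tO(\Psi(n,L))$.

\noindent{\rm(2)} The whole vector $\phi$ can be computed deterministically with $\tO(\Psi(n,L))$ arithmetic operations and comparisons.
\end{Theorem}

\begin{proof}
Take $j$ as in~\eqref{eq:psi}. If $B\ge\Psi$, then $L/B\le L^{j/(2j+1)}$, and so $(L/B)^{1+1/j}\le\Psi$. By Lemma~\ref{lem:branch}, at most $(2K+1)\Psi$ calls then branch. So Algorithm~\ref{alg} stops with $B\le2(2K+1)\Psi$. By Lemma~\ref{lem:table}, its running time and the size $s$ of its circuit are $\tO(\Psi)$. Let $d\le\min\{K,n-1\}$ be the largest size of a payable set, which is read off from the sorted claims.

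(1) Take $\theta=w_i$ and set $x_i=0$. Replace each node by its homogeneous components of degrees $0,\dots,d$. This keeps the circuit monotone and multiplies its size by $O((d+1)^2)$. Multiply the output component of degree $t$ by $p_t$ and add these products. The result is $\Phi_i$.

(2) Take $\theta=E$, so that the circuit computes $G=\sum_T(E-w(T))_+x^T$. Put
\[
g_t=\sum_{|T|=t}(E-w(T))_+,\qquad g_{i,t}=\sum_{|T|=t,\ i\in T}(E-w(T))_+ .
\]
Rearranging~\eqref{eq:phi} gives
\begin{equation}\label{eq:g}
\phi_i=\sum_{t=0}^dp_tg_t-\sum_{t=1}^d(p_t+p_{t-1})\,g_{i,t}.
\end{equation}
At the point $x=(y,\dots,y)$ we have $G=\sum_tg_ty^t$ and $\partial G/\partial x_i=\sum_tg_{i,t}y^{t-1}$. The Baur--Strassen construction~\cite{bs} gives, in linear time, a division-free circuit of size $O(s+n)$ for $G$ and all its first partial derivatives. We evaluate it in $\mathbb Q[y]/(y^{d+1})$, at a cost of $O((d+1)^2)$ operations per node, and apply~\eqref{eq:g}.
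\end{proof}

We may run the algorithm with the smaller of the estates $E$ and $W-E$. In the notation of~\cite{ym}, this improves $O(n^2\min\{\mathcal L,\mathcal W\})$ to $\tO\bigl(n+\sqrt{n\min\{\mathcal L,\mathcal W\}}\bigr)$.

\begin{Cor}\label{cor:tight}
As $n\to\infty$, we have $\kappa(n,\Lambda)=\Psi(n,\Lambda)^{1+o(1)}$ uniformly for $n\le\Lambda\le2^n$. If also $\Lambda\le n^{O(1)}$ or $\Lambda\ge2^{n^{\Omega(1)}}$, then $\kappa$ and $\Psi$ agree up to a factor $\log^{O(1)}\Lambda$.
\end{Cor}

\begin{proof}
Theorem~\ref{thm:upper} gives the upper bounds, since $\Psi$ is non-decreasing and $\Psi\ge\sqrt\Lambda$. Fix $c\ge1$. For $\Lambda\le n^c$, use Theorem~\ref{thm:lower}(1). For $\Lambda>n^c$, Theorem~\ref{thm:lower}(2) gives $\Psi/\kappa=O(\sqrt n\log^4\Lambda)$, and $\sqrt n\le\Psi^{1/c}$. Since $c$ is arbitrary, the first claim follows. If $\Lambda\ge2^{n^{\Omega(1)}}$, then $\sqrt n\le\log^{O(1)}\Lambda$.
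\end{proof}

\section{Relation to $k$-SUM}\label{sec:ksum}

We now drop the restriction to monotone circuits. In this section, inputs are integers of at most $\beta$ bits, and algorithms are deterministic programs on a random access machine with logarithmic cost. For fixed $k\ge2$, consider the following problem.
\[
\fbox{\parbox{0.88\textwidth}{
\textbf{Problem \#$k$-SUM}\\
\textbf{Instance:} $k$ lists of at most $m$ integers each, repetitions allowed, and an integer $t$.\\
\textbf{Question:} How many choices of one entry from each list have sum $t$?
}}
\]
Let $\sigma_k$ be the infimum of all $s$ such that \#$k$-SUM can be solved in time $m^s\beta^{O(1)}$, where the constants may depend on $k$. Reading the input forces $\sigma_k\ge1$, and meet-in-the-middle gives $\sigma_k\le\lceil k/2\rceil$. Let $\gamma$ be the infimum of all $g\ge0$ such that the Shapley value of bankruptcy games can be computed in time $L^g(n\beta)^{O(1)}$.

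We first reduce inequalities to equalities by a standard scaling argument (compare~\cite{nlz}).

\begin{Lemma}\label{lem:scale}
The choices with sum less than $t$ can be counted with $O(k^2\beta)$ calls to \#$k$-SUM on lists of the same lengths, with entries of $\beta+O(\log k)$ bits.
\end{Lemma}

\begin{proof}
Subtract $t$ from the first list and increase $\beta$ by one, so that $t=0$. For a choice $(u_1,\dots,u_k)$, put $d_b=\sum_e\lfloor u_e/2^b\rfloor$. Then $d_\beta\ge-k$ and $0\le d_b-2d_{b+1}\le k$. In particular, $d_{b+1}<-k$ implies $d_b<-k$.

So the condition $d_0<0$ splits into disjoint cases. Either $-k\le d_0<0$, or $d_b<-k\le d_{b+1}$ for exactly one $b<\beta$. The first case takes $k$ calls. In the second, $d_b$ and $d_{b+1}$ lie in $[-2k,-1]$, which leaves $O(k^2)$ pairs for each $b$. Replace every entry $u$ by $(k+1)\lfloor u/2^{b+1}\rfloor+(\lfloor u/2^b\rfloor\bmod2)$. The sum becomes $(k+1)d_{b+1}+(d_b-2d_{b+1})$, which determines the pair. So one call counts the choices with a given pair.
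\end{proof}

\begin{Theorem}\label{thm:equiv}
We have $\gamma=\inf_{k\ge2}\sigma_k/k$. In particular, $\gamma<1/2$ if and only if $\sigma_k<k/2$ for some $k$.
\end{Theorem}

\begin{proof}
(1) We show that $\gamma\le\sigma_k/k$ for each $k$.

The number of solutions of a knapsack inequality can be approximated within a factor of two in deterministic polynomial time~\cite{svv}. So we can find a power of two $B$ with $L<B^k=O_k(L)$. For an interval $I$ of players, let $\cA(I)$ consist of the first $\min\{B,2^{|I|}\}$ subsets of $I$ under $\prec$. As in Lemma~\ref{lem:table}, all these families can be computed in time $B(n\beta)^{O(1)}$.

Cut a set $T\subseteq N$ into pieces as follows. Put $i_0=0$. Let $i_b$ be the least $i\le n$ with $i>i_{b-1}$ and $T\cap(i_{b-1},i]\notin\cA((i_{b-1},i])$, and stop when there is no such $i$. The \emph{pieces} are the sets $T\cap(i_{b-1},i_b]$ and the part of $T$ after the last cut. A piece that ends at a cut can be replaced by any of $B$ subsets of its interval without increasing the weight. A payable set with $k$ or more cuts would thus give $B^k>L$ payable sets. Hence every payable set has at most $k$ pieces.

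Fix one of the at most $n^k$ sequences of fewer than $k$ cuts. Having exactly these cuts is a separate condition on each piece. So the sets with these cuts arise by choosing one piece from each of at most $k$ lists. The last piece lies in the family $\cA(I)$ of its interval. Any other piece lies in $\cA((i_{b-1},i_b-1])$ once $i_b$ is removed. Each list therefore has at most $2B$ members and can be built in time $B(n\beta)^{O(1)}$. We add lists $\{\emptyset\}$ until there are exactly $k$.

For $U\subseteq N$ with $|U|\le2$, let $c_t(U)$ be the number of payable sets of size $t$ that contain $U$. To compute it, run through the cut sequences and the sizes of the pieces. Discard the list entries that have the wrong size or omit a player of $U$ in their interval, and apply Lemma~\ref{lem:scale} to the weights. Then
\[
g_t=E\,c_t(\emptyset)-\sum_{e\in N}w_e\,c_t(\{e\}),\qquad
g_{i,t}=E\,c_t(\{i\})-\sum_{e\in N}w_e\,c_t(\{i,e\}),
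\]
and~\eqref{eq:g} gives $\phi$. We have made $n^{O(k)}\beta$ calls on lists of length $O_k(L^{1/k})$. Since $\sigma_k\ge1$, this proves $\gamma\le\sigma_k/k$.

\smallskip\noindent
(2) We show that $\inf_k\sigma_k/k\le\gamma$.

Take an instance of \#$k$-SUM with more than $k$ entries in all. After shifting, we may assume that the entries lie in $[0,R)$ and that $0\le t<kR$. Number the lists $0,\dots,k-1$. An entry $u$ of list $b$ becomes a player with claim $u+kR\bigl((k+1)^b+(k+1)^k\bigr)$. Put
\[
q=t+kR\Bigl(\sum_{b=0}^{k-1}(k+1)^b+k(k+1)^k\Bigr).
\]
Any $k+1$ of these players weigh more than $q$. For at most $k$ players, the entries add up to less than $kR$, and no carries occur in base $k+1$. So the sets of weight $q$ are exactly the solutions of the instance.

Add a last player $n$ with claim $1$, so that $q+1<W$. For an integer estate $E$, equation~\eqref{eq:phi} shows that $\phi_n$ is the sum of $p_{|T|}$ over the payable sets $T\subseteq[n-1]$. Raising $E$ from $q$ to $q+1$ therefore increases $\phi_n$ by $p_k$ times the number of solutions. This is a case of the relation to the Shapley--Shubik index proved in~\cite{ym}.

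Both games have $n\le km+1$ and $L\le2(km+1)^k$. An algorithm with running time $L^g(n\beta)^{O(1)}$ thus gives $\sigma_k\le gk+c$, where $c$ does not depend on $k$. Divide by $k$ and let $k\to\infty$.
\end{proof}

\section{Conclusion}

We have measured how far the recursive computation of the Shapley value in bankruptcy games can be improved.
\begin{enumerate}
\item The cost $O(n^2L)$ of O'Neill's recursion can be reduced to $\tO(\Psi(n,L))$, which is at most $\tO(n+\sqrt{nL})$.
\item For $n\le L\le2^n$, monotone circuits need size $\Psi^{1-o(1)}$ in the worst case. The method also shows that the largest DNNF size of a threshold function is $2^{n/2}$, up to a polynomial factor.
\item An unrestricted algorithm with an exponent of $L$ below $1/2$ exists exactly when some \#$k$-SUM has an exponent below $k/2$. We prove no unconditional lower bound for unrestricted algorithms.
\end{enumerate}

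\subsection*{Future Work}

When $L$ is superpolynomial in $n$ but at most $2^{n^{o(1)}}$, our monotone bounds differ by up to $\tO(\sqrt n)$, and it would be interesting to close this gap. The weights of Lemma~\ref{lem:random} are random and the constant $C$ is very large. An explicit construction would give concrete games, and concrete threshold functions, that need size $2^{n/2}/n^{O(1)}$.

\begin{thebibliography}{99}\small

\bibitem{aumann} R.~J. Aumann and M.~Maschler. Game theoretic analysis of a bankruptcy problem from the Talmud. \emph{J. Econom. Theory} 36 (1985), 195--213.

\bibitem{aziz} H.~Aziz. Computation of the random arrival rule for bankruptcy problems. \emph{Oper. Res. Lett.} 41 (2013), 499--502.

\bibitem{bs} W.~Baur and V.~Strassen. The complexity of partial derivatives. \emph{Theoret. Comput. Sci.} 22 (1983), 317--330.

\bibitem{bentley} J.~L. Bentley. Multidimensional divide-and-conquer. \emph{Comm. ACM} 23 (1980), 214--229.

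\bibitem{bc} R.~C. Bose and S.~Chowla. Theorems in the additive theory of numbers. \emph{Comment. Math. Helv.} 37 (1962), 141--147.

\bibitem{cimy} T.~M. Chan, R.~Itakura, Z.~Ma and Y.~Yu. 3SUM made simpler (without matrix multiplication), $k$-SUM hypothesis refuted for odd $k$, and real 3SUM/APSP derandomized. arXiv:2610.42012, 2026.

\bibitem{decolnet} A.~de Colnet. A lower bound on DNNF encodings of pseudo-Boolean constraints. arXiv:2101.01953, 2021.

\bibitem{erdos} P.~Erd\H os. On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.} 51 (1945), 898--902.

\bibitem{er} P.~Erd\H os and R.~Rado. Intersection theorems for systems of sets. \emph{J. London Math. Soc.} 35 (1960), 85--90.

\bibitem{xc} \emph{Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence}. arXiv:2612.35578, 2026, Appendix B.5.

\bibitem{gs} S.~B. Gashkov and I.~S. Sergeev. A method for deriving lower bounds for the complexity of monotone arithmetic circuits computing real polynomials. \emph{Sb. Math.} 203 (2012), 1411--1447.

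\bibitem{hs} E.~Horowitz and S.~Sahni. Computing partitions with applications to the knapsack problem. \emph{J. ACM} 21 (1974), 277--292.

\bibitem{hosaka} K.~Hosaka, Y.~Takenaga, T.~Kaneda and S.~Yajima. Size of ordered binary decision diagrams representing threshold functions. \emph{Theoret. Comput. Sci.} 180 (1997), 47--60.

\bibitem{js} M.~Jerrum and M.~Snir. Some exact complexity results for straight-line computations over semirings. \emph{J. ACM} 29 (1982), 874--897.

\bibitem{kt} N.~Kakimura and Y.~Terai. Computing power indices in weighted majority games with formal power series. arXiv:2511.14995, 2025.

\bibitem{kw} B.~Klinz and G.~J. Woeginger. Faster algorithms for computing power indices in weighted voting games. \emph{Math. Social Sci.} 49 (2005), 111--116.

\bibitem{liye} B.~Li and L.~Ye. Subset Sum via partial match. arXiv:2610.10446, 2026.

\bibitem{mm} T.~Matsui and Y.~Matsui. A survey of algorithms for calculating power indices of weighted majority games. \emph{J. Oper. Res. Soc. Japan} 43 (2000), 71--86.

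\bibitem{nlz} J.~Nederlof, E.~J. van Leeuwen and R.~van der Zwaan. Reducing a target interval to a few exact queries. arXiv:1208.4225, 2012.

\bibitem{odlyzko} A.~M. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. \emph{J. Combin. Theory Ser. A} 47 (1988), 124--133.

\bibitem{oneill} B.~O'Neill. A problem of rights arbitration from the Talmud. \emph{Math. Social Sci.} 2 (1982), 345--371.

\bibitem{openai} OpenAI. Subset Sum in time $O(2^{0.49n})$. Preprint, github.com/openai/math, 2026.

\bibitem{shapley} L.~S. Shapley. A value for $n$-person games. In \emph{Contributions to the Theory of Games II}, Princeton University Press, 1953, 307--317.

\bibitem{svv} D.~\v Stefankovi\v c, S.~Vempala and E.~Vigoda. A deterministic polynomial-time approximation scheme for counting knapsack solutions. \emph{SIAM J. Comput.} 41 (2012), 356--366.

\bibitem{ym} S.~Yamazaki and T.~Matsui. On computing the Shapley value in bankruptcy games: illustrated by rectified linear function games. arXiv preprint, November 2025.

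\end{thebibliography}

\end{document}
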